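# The Statistical Price of Localizing Demographic Parity in Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

Demographic parity (DP) can be imposed on only part of the range of a regression score, such as its upper tail. These constraints lie between no fairness and full fairness, yet we show that they are harder to learn than either. On Sobolev balls $W^{\beta,2}$ in dimension $d\ge2$, unconstrained and fully fair regression share the minimax rate $n^{-2\beta/(2\beta+d)}$. Under parity on a tail or on a union of intervals, $\beta$ must be replaced by $\max\{2\beta/3,\beta-d/2\}$. We also locate the transition. When the allowed gap between groups is a function of the threshold, the rate changes at the critical slope $\lambda/(1-p_{\min})$, where $\lambda$ bounds the score densities from below and $p_{\min}$ is the smallest group proportion. Among such constraints, only full parity and the empty constraint keep the fast rate in every regular model. One post-processing method, based on a linear program, attains all these rates.

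## 1. Introduction

Regression scores decide who is monitored, funded or selected, and a score trained on past data may treat sensitive groups unequally. *Demographic parity* (DP) addresses this by requiring the score to have the same law in every group. The optimal DP regressor is given by a Wasserstein barycenter (Chzhen et al., 2020; Le Gouic et al., 2020). Under regularity conditions, it can be learned as fast as the regression function itself (Fukuchi, 2025).

Many decisions depend on only part of the range of the score. Le Nhat, Denis and Hebiri (2026) therefore introduced *DP-tails*, which equalizes the group CDFs above a threshold $\alpha$. As $\alpha$ varies, the optimal rule moves between the fully fair rule and the unconstrained one. This leaves two statistical questions. How much data does a localized constraint require? Does it matter how the constraint is localized?

We answer both by letting the allowed gap between group CDFs be a function $\varepsilon(t)$ of the threshold. The table shows the resulting minimax rates for two features and two square-integrable derivatives. The critical slope $\kappa^*$ is given in (2).

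| Constraint | Excess risk | Squared distance to the optimal rule |
|---|---|---|
| None, or full DP | $n^{-2/3}$ | $n^{-2/3}$ |
| DP on a tail or a union of intervals | $n^{-4/7}$ | $n^{-2/7}$ |
| The same, with tolerance growing outside at slope $\kappa\ge\kappa^*$ | $n^{-4/7}$ | $n^{-2/7}$ |
| The same, with slope $\kappa<\kappa^*$ | $n^{-2/3}$ | $n^{-2/3}$ |

**Contributions.** **i)** We characterize the tolerance functions under which the optimal rule can jump, for any number of groups with a common range of scores. For all the others we give the rule explicitly. **ii)** We give a post-processing method with a distribution-free fairness guarantee and an oracle inequality valid for every tolerance function. **iii)** We determine the minimax rates on both sides of the critical slope, without logarithmic factors, and deduce an all-or-nothing law.

**Related work.** The closest work is Le Nhat et al. (2026). They find the optimal DP-tails rule when the mass of the tail is prescribed, and bound the $L_1$ error of a plug-in estimator. A discontinuity is already visible in their formula and simulations. They give no guarantee when the tail mass is optimized, and they leave unions of intervals and approximate parity open. Charpentier et al. (2026) constrain finitely many thresholds, with a risk bound that is first order in the error of the base regressor. He et al. (2025) localize by in-processing. Constant tolerances are studied by Agarwal et al. (2019) and Xian et al. (2024) for CDFs, and by Wang et al. (2026) for Wasserstein distances. To our knowledge, neither a separation between localized and full DP nor a critical slope was known.

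We use several existing ideas. Squared loss is a mixture of classification losses (Schervish, 1989), and Gaucher et al. (2023) link fair regression to fair classification. The linear program on a grid follows Xian et al. (2024). Exact fairness through randomized ranks is due to Chzhen and Schreuder (2022). The margin arguments follow Audibert and Tsybakov (2007). Binev et al. (2014) give related upper bounds for classification under Besov smoothness.

**Notation.** We write $F_{g|s}$ and $\nu_{g|s}$ for the CDF and law of $g(X,S)$ given $S=s$, and $\mathcal W_2$ for the Wasserstein distance. For a vector $v$, $\operatorname{osc}v=\max_sv_s-\min_sv_s$. The median of three numbers is denoted by $\operatorname{med}$. Constants in $\lesssim$ and $\asymp$ may depend on the constraint and the model parameters, but not on sample sizes.

## 2. Statistical setting and optimal rule

**Regression under a tolerance profile.** Let $(X,S,Y)$ take values in $[0,1]^d\times\mathcal S\times[0,1]$, with $2\le|\mathcal S|<\infty$. The proportions $p_s=\mathbb P(S=s)$ are known, and $p_{\min}=\min_sp_s>0$. Put $f^*=\mathbb E[Y|X,S]$. Predictors take values in $[0,1]$ and may be randomized. Up to an additive constant, the quadratic risk of $g$ is $\mathcal E(g)=\mathbb E(g-f^*)^2$.

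Let $M_s$ and $Q_s$ be the CDF and quantile function of the *score law* $\nu_{f^*|s}$. Fix $0<\lambda<1<\Lambda$.

**Assumption 2.1 (Density).** Each $\nu_{f^*|s}$ is supported on an interval $I_s$, where it has a density with values in $[\lambda,\Lambda]$.

We say that the groups *overlap* if every $I_s$ equals $[0,1]$.

**Definition 2.2 (Parity with a profile).** A *profile* is a lower semicontinuous function $\varepsilon:(0,1)\to[0,1]$. The unfairness of $g$ is
$$\mathcal U(g)=\sup_{0<t<1}\Big(\max_{s,s'}|F_{g|s}(t)-F_{g|s'}(t)|-\varepsilon(t)\Big)_+ .$$
The predictor $g$ is *fair* if $\mathcal U(g)=0$.

Full DP is $\varepsilon\equiv0$, and $\varepsilon\equiv1$ imposes nothing. Equality of the CDFs on a relatively closed set $\mathcal Z\subset(0,1)$ is $\varepsilon=\mathbf 1_{(0,1)\setminus\mathcal Z}$. The case $\mathcal Z=[\alpha,1)$ is the $\alpha$-DP-tails constraint of Le Nhat et al. (2026, Section 4).

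As in that paper, the infimum of $\mathcal E$ over fair predictors need not be attained. We therefore drop right-continuity. Let $\mathcal C$ be the set of families $F=(F_s)$ of nondecreasing functions $(0,1)\to[0,1]$ with $\operatorname{osc}F\le\varepsilon$ everywhere. Identify $F_s$ with the law on $[0,1]$ whose CDF equals it almost everywhere, and set
$$J(F)=\sum_sp_s\mathcal W_2^2(\nu_{f^*|s},F_s).$$

**Proposition 2.3.** *Under Assumption 2.1, $J$ has a minimizer $F^*$ on $\mathcal C$, unique almost everywhere. Define*
$$\tau_s=Q_s\circ F_s^*,\qquad T_s(z)=\operatorname{Leb}\{t\in(0,1):\tau_s(t)<z\},\qquad g^*(x,s)=T_s(f^*(x,s)).$$
*Then $\mathcal E(g^*)$ is the infimum of $\mathcal E$ over fair predictors. Moreover, the quantity $\mathcal R(g)=\mathcal E(g)-\mathcal E(g^*)+2\,\mathcal U(g)$ satisfies, for every predictor $g$,*
$$\mathcal R(g)\ \ge\ D(g):=2\,\mathbb E\int_{g\wedge g^*}^{g\vee g^*}|f^*-\tau_S(t)|\,dt\ \ge\ \frac{(\mathbb E|g-g^*|)^2}{4\Lambda}.\tag{1}$$

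For a fair predictor, $\mathcal R$ is the usual excess risk. The penalty lets our lower bounds cover approximately fair methods too.

**Characterization of the optimal rule.** We say that $g^*$ *jumps* if some $F_s^*$ is constant, with a value in $(0,1)$, on a nonempty open interval. The map $T_s$ is then discontinuous inside $I_s$. Define
$$\kappa^*=\frac{\lambda}{1-p_{\min}}.\tag{2}$$
Under overlap, every $M_s$ lies between
$$\underline M(t)=\max\{\lambda t,1-\Lambda(1-t)\}\quad\text{and}\quad\overline M(t)=\min\{\Lambda t,1-\lambda(1-t)\}.$$
Hence $f^*$ can violate the constraint only on $\Omega=\{t:\varepsilon(t)<\overline M(t)-\underline M(t)\}$.

**Definition 2.4.** A profile is *gentle* if, for some $\kappa<\kappa^*$, it is $\kappa$-Lipschitz in a neighborhood of each point of $\Omega$. It is *steep* if there is $t_0\in\Omega$ such that every neighborhood of $t_0$ contains points $u\ne v$ with
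$$|\varepsilon(u)-\varepsilon(v)|\ge\kappa^*|u-v|.$$

A profile with finitely many affine pieces, jumps allowed, is either gentle or steep. The profile $\mathbf 1_{(0,1)\setminus\mathcal Z}$ is steep for all $\lambda,\Lambda$ whenever $\emptyset\ne\mathcal Z\ne(0,1)$.

To describe the rule, put $O=\{t:\varepsilon(t)<\operatorname{osc}M(t)\}$ and
$$A(t,v)=\sum_sp_s(Q_s(v)-t)_+,\qquad B(t,v)=\sum_sp_s(t-Q_s(v))_+ .$$
Assume overlap. For $t\in O$, the function $v\mapsto A(t,v)-B(t,v+\varepsilon(t))$ increases strictly from a negative to a positive value on $[\min_sM_s(t),\max_sM_s(t)-\varepsilon(t)]$. Let $L^\circ(t)$ be its zero, and $H^\circ(t)=L^\circ(t)+\varepsilon(t)$. Outside $O$, set $L^\circ=\min_sM_s$ and $H^\circ=\max_sM_s$.

**Theorem 2.5 (Critical slope).** *Consider overlapping score laws satisfying Assumption 2.1.*

*(i) There are such laws for which $g^*$ jumps if and only if $\varepsilon$ is steep. Moreover, $g^*$ jumps whenever $\varepsilon$ is discontinuous at a point of $O$.*

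*(ii) If $\varepsilon$ is not steep, one may take $F_s^*=\operatorname{med}(L^\circ,M_s,H^\circ)$. If $\varepsilon$ is gentle with constant $\kappa$, then*
$$\tau_s(t')-\tau_s(t)\ge\gamma\,(t'-t)\qquad\text{for all }t<t',\tag{3}$$
*with $\gamma=\frac\lambda\Lambda(1-\kappa/\kappa^*)$. In particular, $T_s$ is $1/\gamma$-Lipschitz.*

Thus, under overlap, the DP-tails rule jumps whenever $f^*$ is unfair at $\alpha$. Learning it then involves a classification problem, namely deciding on which side of the jump each individual lies.

## 3. Estimation method and theoretical analysis

### 3.1. Data-driven procedure

Let $\hat f$ be a base regressor with values in $[0,1]$. In each group, take two unlabeled samples of size $m$, independent of each other and of $\hat f$. Fix a mesh $\xi$ with $1/\xi\in\mathbb N$.

1. Let $\hat\nu_s$ be the empirical law of $\hat f$ on the first sample of group $s$. Choose CDFs $(\hat F_s)\in\mathcal C$ of laws on $\{0,\xi,\dots,1\}$ minimizing $\hat J(F)=\sum_sp_s\mathcal W_2^2(\hat\nu_s,F_s)$. This is a finite linear program in the couplings. The tolerance on a grid cell is the infimum of $\varepsilon$ over it.
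2. Given a new point $(x,s)$, let $R$ count the points of the second sample of group $s$ with a smaller value of $\hat f$. Ties are broken by independent uniform marks. Put $\hat U=(R+\zeta)/(m+1)$, where $\zeta$ is an independent uniform variable on $[0,1]$.
3. Return $\hat g(x,s)=\inf\{t\in[0,1]:\hat F_s(t)\ge\hat U\}$.

### 3.2. Theoretical analysis

We regard an estimator as a randomized predictor whose randomness includes the data. Thus $\mathcal E(\hat g)$ and $F_{\hat g|s}$ average over the samples, as in the exact guarantee of Chzhen and Schreuder (2022).

**Fairness control.**

**Theorem 3.1.** *For every distribution, base regressor and profile, $\mathcal U(\hat g)=0$. If unfairness is instead computed conditionally on all the data, its expectation is at most $6\sqrt{|\mathcal S|/m}$.*

**Risk control.** Write $e=\hat f(X,S)-f^*(X,S)$, with norms taken over both the data and $(X,S)$. Put $r_m=200\Lambda/(\lambda^2m)+4\xi$.

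**Theorem 3.2.** *Under Assumption 2.1, for every profile,*
$$\mathcal R(\hat g)\le14\int_0^1\mathbb E\Big(|e|-\frac{|f^*-\tau_S(t)|}{14}\Big)_+dt+r_m.\tag{4}$$

*(i) For every $r\in[1,\infty]$, $\mathcal R(\hat g)\lesssim\|e\|_r^{2r/(r+1)}+r_m$.*

*(ii) If $\varepsilon$ is gentle and the groups overlap, or if $\varepsilon\equiv0$ or $\varepsilon\equiv1$, then*
$$\mathcal R(\hat g)+\mathbb E(\hat g-g^*)^2\lesssim\|e\|_2^2+r_m.$$

A base regressor with mean squared error $\delta^2$ therefore contributes $\delta^2$ in case (ii), and at most a multiple of $\delta^{4/3}$ in general. The next section shows that no method removes this difference.

## 4. Minimax price of localization

Fix integers $d\ge2$ and $\beta\ge1$, an exponent $q\in[2,\infty]$, and a constant $K$ that is large enough in terms of the other parameters and the profile.

**Assumption 4.1 (Smoothness).** For each $s$, the function $f^*(\cdot,s)$ has Sobolev norm at most $K$ in $W^{\beta,q}([0,1]^d)$, and $\mathbb P_{X|S=s}$ has a density with values in $[1/K,K]$.

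Let $\mathcal P^+$ be the set of distributions satisfying Assumptions 2.1 and 4.1, and $\mathcal P$ the subset with overlap. For either model $\mathcal Q$, define
$$\mathfrak r_n(\mathcal Q)=\inf_{\tilde g}\sup_{\mathcal Q}\mathcal R(\tilde g),\qquad\mathfrak d_n(\mathcal Q)=\inf_{\tilde g}\sup_{\mathcal Q}\mathbb E(\tilde g-g^*)^2 .$$
The infima range over all estimators based on $n$ labeled observations. Set
$$\beta^*=\max\Big\{\frac{q}{q+1}\,\beta,\ \beta-\frac dq\Big\},$$
with $\beta^*=\beta$ for $q=\infty$. Our main result is the following.

**Theorem 4.2 (Minimax rates).**

*(i) If $\varepsilon$ is gentle, then on $\mathcal P$*
$$\mathfrak r_n\asymp\mathfrak d_n\asymp n^{-2\beta/(2\beta+d)}.\tag{5}$$

*(ii) If $\varepsilon$ is steep, then on both $\mathcal P$ and $\mathcal P^+$*
$$\mathfrak r_n\asymp n^{-2\beta^*/(2\beta^*+d)},\qquad\mathfrak d_n\asymp n^{-\beta^*/(2\beta^*+d)}.\tag{6}$$

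*The fair estimator of Section 3 attains these rates without additional unlabeled data. The lower bounds hold even if the law of $(X,S)$ is known.*

**Corollary 4.3 (All or nothing).** *For $\varepsilon\equiv0$ and $\varepsilon\equiv1$, the rates (5) hold on $\mathcal P^+$ for all $\lambda,\Lambda$. For every other profile, the rates (6) hold on $\mathcal P^+$ once $\lambda$ is small enough and $\Lambda$ is large enough. If the profile is not constant, the same is true on $\mathcal P$.*

The excess risk in (6) is polynomially larger than in (5) for every finite $q$. The squared distance is polynomially larger for every $q$, and its rate never reaches $n^{-1/2}$, however smooth $f^*$ is. For $q=2$, $\beta=1$ and $d\to\infty$, the ratio of the excess-risk exponents tends to $2/3$. Hence, for any steep profile, $4/3$ is the best dimension-free exponent of $\|e\|_2$ in Theorem 3.2.

**Remark 4.4 (Tapering).** Suppose that exact parity is required on $\mathcal Z$, with $\emptyset\ne\mathcal Z\ne(0,1)$. The profile
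$$\varepsilon(t)=\min\{1,\kappa\operatorname{dist}(t,\mathcal Z)\}$$
enforces it. On $\mathcal P$, this profile has the rates (5) if $\kappa<\kappa^*$ and the rates (6) otherwise. Its optimal risk lies between those of the sharp cutoff and of full DP. A gentle taper thus trades some limiting accuracy for a Lipschitz transformation of the score and faster convergence.

## 5. Conclusion

Localizing demographic parity lowers the optimal risk but can make the optimal rule polynomially harder to learn. For overlapping groups, the deciding quantity is the slope of the tolerance, and its critical value is $\lambda/(1-p_{\min})$. The classification is complete for piecewise affine profiles, which include tails, finite unions of intervals and their approximate versions.

For profiles whose chord slopes approach $\kappa^*$ without reaching it, our proofs only place the rates between (5) and (6). Their exact rates, the case $d=1$ and prediction without access to $S$ are not treated here.

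## Impact Statement

A sharp fairness cutoff can give very different scores to nearly identical members of one group, and their treatment then depends strongly on the training sample. Tapering limits this effect. It does not settle whether demographic parity is the right criterion for a given application.

## References

- Agarwal, A., Dudík, M., and Wu, Z. S. (2019). Fair regression: quantitative definitions and reduction-based algorithms. *ICML*.
- Audibert, J.-Y. and Tsybakov, A. B. (2007). Fast learning rates for plug-in classifiers. *Ann. Statist.* 35.
- Binev, P., Cohen, A., Dahmen, W., and DeVore, R. (2014). Classification algorithms using adaptive partitioning. *Ann. Statist.* 42.
- Brenner, S. C. and Scott, L. R. (2008). *The Mathematical Theory of Finite Element Methods*, 3rd ed. Springer.
- Charpentier, A., Denis, C., Elie, R., Hebiri, M., and Hu, F. (2026). Fair regression under localized demographic parity constraints. arXiv:2603.25224.
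- Chzhen, E., Denis, C., Hebiri, M., Oneto, L., and Pontil, M. (2020). Fair regression with Wasserstein barycenters. *NeurIPS*.
- Chzhen, E. and Schreuder, N. (2022). A minimax framework for quantifying risk-fairness trade-off in regression. *Ann. Statist.* 50.
- Fukuchi, K. (2025). Meta optimality for demographic parity constrained regression via post-processing. arXiv:2506.13947.
- Gaucher, S., Schreuder, N., and Chzhen, E. (2023). Fair learning with Wasserstein barycenters for non-decomposable performance measures. *AISTATS*.
- He, Y., Huang, Y., Yao, Y., and Lin, Q. (2025). Enforcing fairness where it matters: an approach based on difference-of-convex constraints. Preprint.
- Le Gouic, T., Loubes, J.-M., and Rigollet, P. (2020). Projection to fairness in statistical learning. arXiv:2005.11720.
- Le Nhat, S., Denis, C., and Hebiri, M. (2026). Demographic parity tails for regression. arXiv:2604.02017.
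- Massart, P. (1990). The tight constant in the Dvoretzky–Kiefer–Wolfowitz inequality. *Ann. Probab.* 18.
- Schervish, M. J. (1989). A general method for comparing probability assessors. *Ann. Statist.* 17.
- Tsybakov, A. B. (2009). *Introduction to Nonparametric Estimation*. Springer.
- Wang, W., Zhang, X., and Wong, R. K. W. (2026). Fair regression under approximate demographic parity. arXiv:2610.25796.
- Xian, R., Li, Q., Kamath, G., and Zhao, H. (2024). Differentially private post-processing for fair regression. arXiv:2405.04034.

---

# Supplementary Materials

**Appendix overview.** Appendix A treats the optimal rule and the critical slope. Appendix B analyzes the estimator. Appendix C proves the lower bounds and completes the proofs of Theorem 4.2 and Corollary 4.3.

## A. Proofs for the optimal rule

### A.1. Proof of Proposition 2.3

**Lemma A.1.** *(i) For every $F\in\mathcal C$, there are CDFs $F^\xi\in\mathcal C$ of laws on $\{0,\xi,\dots,1\}$ with $\|F_s^\xi-F_s\|_1\le\xi$.*

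*(ii) If nondecreasing functions $F_s:(0,1)\to[0,1]$ satisfy $\operatorname{osc}F\le\varepsilon+\eta$ with $\eta\ge0$, some $F'\in\mathcal C$ satisfies $\|F_s'-F_s\|_\infty\le\eta$.*

*Proof.* (i) In each cell $[j\xi,(j+1)\xi)\cap(0,1)$, take a sequence along which $F$ converges and $\operatorname{osc}F$ tends to its infimum over the cell. Let $F^\xi$ equal the limit vector on that cell. It is feasible, nondecreasing and right-continuous. The $L_1$ error is at most $\xi$ times the total variation of $F_s$.

(ii) With $L=\min_sF_s$ and $H=\max_sF_s$, take $F'_s=\min\{F_s,\max(H-\eta,L)\}$. ∎

For $y,z\in[0,1]$,
$$(y-z)^2=(1-z)^2+2\int_0^1(z-t)\mathbf 1\{y\le t\}\,dt.\tag{7}$$
Applying this to the comonotone coupling, which is optimal for $\mathcal W_2$, gives
$$J(F)=\mathbb E(1-f^*)^2+2\sum_sp_s\int_0^1\!\int_0^{F_s(t)}(Q_s(u)-t)\,du\,dt.\tag{8}$$
Hence $J$ is strictly convex, and $|J(F)-J(F')|\le2\sum_sp_s\|F_s-F'_s\|_1$. The same Lipschitz bound holds for $\hat J$. The set $\mathcal C$ is convex, and by Helly's theorem it is sequentially compact for pointwise convergence. Existence and uniqueness of $F^*$ follow.

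At each continuity point $t$ of $\tau_s$, we have $T_s(z)\le t$ if and only if $z\le\tau_s(t)$. So $g^*$ is comonotone with $f^*$ in each group, has CDFs $F^*$ almost everywhere, and satisfies $\mathcal E(g^*)=J(F^*)$. A fair $g$ has $\mathcal E(g)\ge J((F_{g|s})_s)\ge J(F^*)$. Conversely, monotone transport onto the grid approximation of $F^*$ gives a fair predictor with $\mathcal E\le J(F^*)+2\xi$. This identifies the infimum.

Now use (7) with $f^*-t=(f^*-\tau_S(t))+(\tau_S(t)-t)$. For every $g$,
$$\mathcal E(g)-\mathcal E(g^*)=D(g)+2\sum_sp_s\int_0^1(\tau_s(t)-t)\big(F_{g|s}(t)-F_s^*(t)\big)dt.\tag{9}$$
If $(F_{g|s})$ is replaced by an element of $\mathcal C$, the last term is a directional derivative of $J$ at its minimizer, and so is nonnegative. Since $|\tau_s(t)-t|\le1$, Lemma A.1(ii) shows that this term is always at least $-2\,\mathcal U(g)$. Thus $\mathcal R\ge D$.

Finally, $\mathbb P(|f^*-\tau_S(t)|\le a)\le2\Lambda a$ gives $D(g)\ge2a(\mathbb E|g-g^*|-2\Lambda a)$. Take $a=\mathbb E|g-g^*|/(4\Lambda)$. ∎

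### A.2. Reduction to two envelopes

Call a pair of nondecreasing functions $L',H':(0,1)\to[0,1]$ *admissible* if $H'-L'\le\varepsilon$. We do not require $L'\le H'$. Define
$$\mathcal I(L',H')=\int_0^1\Big[\int_0^{L'(t)}A(t,v)\,dv+\int_{H'(t)}^1B(t,v)\,dv\Big]dt.$$
From now on, $L=\min_sF_s^*$ and $H=\max_sF_s^*$.

**Lemma A.2.** *The pair $(L,H)$ minimizes $\mathcal I$ over admissible pairs. Every minimizing pair with $L'\le H'$ satisfies $F_s^*=\operatorname{med}(L',M_s,H')$ almost everywhere. Under overlap, $0<F_s^*<1$.*

*Proof.* The inner integral in (8) is convex in $F_s(t)$ and minimal at $M_s(t)$, and $J(M)=0$. For an admissible pair with $L'\le H'$, the family $\operatorname{med}(L',M_s,H')$ lies in $\mathcal C$, and by (8) its cost is $2\mathcal I(L',H')$. Any admissible pair can be replaced by $(L'\wedge H',H')$ without increasing $\mathcal I$. Hence $J(F^*)\le2\inf\mathcal I$.

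Since $\operatorname{med}(L,M_s,H)$ lies between $F_s^*$ and $M_s$, we also have $2\mathcal I(L,H)\le J(F^*)$. Together with uniqueness of $F^*$, this gives the first two claims.

The family $\operatorname{med}(\min_jM_j,F_s^*,\max_jM_j)$ also belongs to $\mathcal C$ and lies between $F_s^*$ and $M_s$. It therefore equals $F^*$ almost everywhere. Monotonicity gives the last claim. ∎

We record two facts for later use.

*Pointwise minimization.* At a fixed $t$, any feasible pair $(L',H')$ can be replaced by $(v,v+\varepsilon(t))$, with $v=\min\{L',1-\varepsilon(t)\}$, without increasing the integrand of $\mathcal I$. The resulting function of $v$ is convex, with derivative
$$A(t,v)-B(t,v+\varepsilon(t)).\tag{10}$$
Under overlap, $(L^\circ,H^\circ)$ therefore minimizes the integrand on $O$. Outside $O$, it makes the integrand zero.

*Reflection.* Replacing $f^*$, $\varepsilon(t)$ and $F_s(t)$ by $1-f^*$, $\varepsilon(1-t)$ and $1-F_s(1-t)$ preserves the problem and Definition 2.4. It exchanges the roles of $L$ and $H$, and those of $A$ and $B$.

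**Lemma A.3.** *Assume overlap, and suppose that $g^*$ does not jump. Then $L$ and $H$ are continuous and strictly increasing, and $\sum_sp_s\tau_s(t)=t$ for all $t$. Moreover, $O$ is open and $(L,H)=(L^\circ,L^\circ+\varepsilon)$ on $O$.*

*Proof.* By Lemma A.2 and the absence of jumps, every $F_s^*$ is strictly increasing. So are $L$ and $H$.

Let $t_0$ be a continuity point of $F^*$, and put $A_0=A(t_0,L(t_0))$ and $B_0=B(t_0,H(t_0))$. Suppose that $A_0>B_0$. For small $\ell>0$, set
$$t_1=t_0+\ell^2,\qquad t_2=t_0+2\ell^2,\qquad\eta=\min\{H(t_1)-H(t_0),\,L(t_2)-L(t_1)\}>0.$$
Replace $H$ by $\max\{H(t_0),H-\eta\}$ on $[t_0,t_0+\ell)$. Replace $L$ by $\max\{L(t_1),L-\eta\}$ on $[t_1,t_0+\ell)$.

Both functions remain nondecreasing and are lowered by at most $\eta$. Wherever $L$ is lowered, $H$ is lowered by exactly $\eta$, so the new pair is admissible. On $[t_2,t_0+\ell)$, $L$ is lowered by exactly $\eta$. By continuity of $A$ and $B$, the change in $\mathcal I$ is at most $\eta\ell(B_0-A_0+o(1))$ as $\ell\to0$. This contradicts minimality. Reflection excludes $A_0<B_0$.

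At continuity points, $F_s^*=\operatorname{med}(L,M_s,H)$ and $Q_s(M_s(t))=t$. Therefore
$$\sum_sp_s(\tau_s(t)-t)=A(t,L(t))-B(t,H(t))=0.$$
The $\tau_s$ are nondecreasing and this identity holds on a dense set, so they are all continuous. Hence $F_s^*=M_s\circ\tau_s$ is continuous, and these identities hold everywhere.

The open set $O'=\{H-L<\operatorname{osc}M\}$ contains $O$. At $t\in O'$, either $L>\min_sM_s$ or $H<\max_sM_s$, so $A(t,L(t))=B(t,H(t))>0$. Suppose that $H(t)-L(t)<\varepsilon(t)$. By lower semicontinuity of $\varepsilon$, we could freeze $L$ at $L(t)$ on a short interval $[t,t+\ell)$ and remain admissible. This would strictly decrease $\mathcal I$. Thus $H-L=\varepsilon$ on $O'$. It follows that $O'=O$ and that $L=L^\circ$ there. ∎

### A.3. Proof of Theorem 2.5

**Profiles that are not steep.** Each point of $O\subset\Omega$ has a neighborhood on which all chords of $\varepsilon$ have absolute slope below $\kappa^*$. In particular, $O$ is open. Take $t<t'$ in such a neighborhood inside $O$, and put
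$$h=t'-t,\qquad k=|\varepsilon(t')-\varepsilon(t)|/h,\qquad c=\lambda-(1-p_{\min})k\in(0,\lambda].$$
We claim that $H^\circ(t')\ge H^\circ(t)+ch$.

Suppose not. Then also $L^\circ(t')<L^\circ(t)+(c+k)h$. The set $\mathcal S_0=\{s:Q_s(H^\circ(t))<t\}$ is nonempty, so its total weight $p$ is at least $p_{\min}$. Since $Q_s$ is increasing and $1/\lambda$-Lipschitz, each $s\in\mathcal S_0$ satisfies
$$t'-Q_s(H^\circ(t'))>t-Q_s(H^\circ(t))+(1-c/\lambda)h>0.$$
Consequently,
$$B(t',H^\circ(t'))>B(t,H^\circ(t))+p(1-p_{\min})kh/\lambda.$$
The groups in $\mathcal S_0$ contribute nothing to $A(t',L^\circ(t'))$, because $L^\circ\le H^\circ$. For every other group, the positive part in $A$ increases by at most $((c+k)/\lambda-1)h=p_{\min}kh/\lambda$. Thus
$$A(t',L^\circ(t'))\le A(t,L^\circ(t))+(1-p)p_{\min}kh/\lambda.$$
Since $(1-p)p_{\min}\le p(1-p_{\min})$, we cannot have $A=B$ at both $t$ and $t'$. This proves the claim. By reflection, it holds for $L^\circ$ too.

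Let $c'=\lambda(1-\kappa/\kappa^*)$ if $\varepsilon$ is gentle, and $c'=0$ otherwise. The functions $L^\circ(t)-c't$ and $H^\circ(t)-c't$ are nondecreasing on each component of $O$. They are also nondecreasing on the complement of $O$, because each $M_s$ has slope at least $\lambda$.

These functions are continuous at every point outside $O$. Indeed, $|L^\circ-\min_sM_s|$ and $|H^\circ-\max_sM_s|$ are bounded by $(\operatorname{osc}M-\varepsilon)_+$, which is upper semicontinuous and vanishes there. Splitting any compact interval at its first and last points outside $O$ now shows that they are nondecreasing on $(0,1)$.

So $(L^\circ,H^\circ)$ is admissible and pointwise optimal, and Lemma A.2 gives the formula for $F^*$. Neither $L^\circ$ nor $H^\circ$ is constant on an open interval. Hence each $F_s^*$ is strictly increasing, and $g^*$ does not jump. Finally, a median of functions with slopes at least $c'$ has slope at least $c'$, and $Q_s$ has slope at least $1/\Lambda$. This gives (3).

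**Steep profiles.** Let $t_0$ be as in Definition 2.4. After a reflection if necessary, there are $u<v$ arbitrarily close to $t_0$ with
$$\varepsilon(u)-\varepsilon(v)\ge\kappa^*(v-u).\tag{11}$$
Give one group of weight $p_{\min}$ the CDF $M_+(t)=(1-\eta)\overline M(t)+\eta t$. Give all other groups $M_-(t)=(1-\eta)\underline M(t)+\eta t$. Choose $\eta>0$ small enough that $t_0\in O$. Write $Q_\pm$ for the quantile functions, and put $z=Q_-(L^\circ(t_0))\in(t_0,1)$.

The density of $M_-$ lies in a compact subinterval of $(\lambda,\Lambda)$. We can thus lower it to $\lambda$ very near $z$ and compensate on each side, keeping it in $[\lambda,\Lambda]$. We do so without changing $M_-(z)$, or $M_-$ near $t_0$. This leaves $L^\circ(t_0)$ unchanged.

Suppose that $g^*$ does not jump for these laws. By Lemma A.3, near $t_0$ we have $H-L=\varepsilon$ and
$$p_{\min}Q_+(H(t))+(1-p_{\min})Q_-(L(t))=t.$$
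The function $Q_-$ has slope $1/\lambda$ near $L(t_0)$, the function $L$ is continuous, and $H$ is strictly increasing. So $L(v)-L(u)<\kappa^*(v-u)$ for all $u<v$ near $t_0$. Since $\varepsilon(u)-\varepsilon(v)<L(v)-L(u)$, this contradicts (11).

The last assertion of (i) also follows from Lemma A.3. Without a jump, $\varepsilon=H-L$ is continuous on the open set $O$. ∎

## B. Proofs of the fairness and risk guarantees

### B.1. Technical tools and proof of Theorem 3.1

Condition on $\hat f$ and on $S=s$. Let $\tilde F$ and $\tilde Q$ be the CDF and quantile function of $\hat f(X,s)$. To a point with fitted value $y$ and uniform mark $\upsilon$, attach
$$V=\tilde F(y-)+\upsilon\big(\tilde F(y)-\tilde F(y-)\big).$$
Over the two samples and the new point, these variables are independent and uniform. Almost surely, they satisfy $y=\tilde Q(V)$ and induce the order used by the algorithm. Below, $V$ denotes the variable of the new point.

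Let $\delta_s$ be $1/m$ plus the Kolmogorov distances of the two uniform samples from the uniform law. Each distance exceeds $x$ with probability at most $2e^{-2mx^2}$ (Massart, 1990), so $\mathbb E\delta_s^2\le9/m$. The variable $\delta_s$ is independent of the new point.

By exchangeability, $\hat U$ is uniform. It is also independent of the first samples. Let $V'$ be the $\lceil m\hat U\rceil$-th smallest uniform variable of the first sample of group $s$. Then $V'$ is uniform, and
$$|\hat U-V|\le\delta_s,\qquad|V'-V|\le\delta_s.\tag{12}$$

Given $\hat f$ and the first samples, $\hat g$ therefore has CDFs $(\hat F_s)\in\mathcal C$. Averaging preserves the constraint, so $\mathcal U(\hat g)=0$. Given all the data, (12) shows that the CDF in group $s$ is within $\delta_s$ of $\hat F_s$. The conditional unfairness is then at most $2\max_s\delta_s$, whose expectation is at most $6\sqrt{|\mathcal S|/m}$. ∎

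### B.2. Proof of Theorem 3.2

**Step 1: a basic inequality.** Put $Z=\tilde Q(V')$. Given $\hat f$, the first samples and $S=s$, this variable has law $\hat\nu_s$ and is comonotone with $\hat g$. By Lemma A.1(i),
$$\mathbb E(\hat g-Z)^2=\mathbb E\hat J(\hat F)\le\mathbb E\hat J(F^*)+2\xi\le\mathbb E(g^*-Z)^2+2\xi.$$
Expanding the squares gives $\mathcal R(\hat g)\le2\xi+2\,\mathbb E[(Z-f^*)(\hat g-g^*)]$. By (1),
$$\mathcal R(\hat g)\le2\mathcal R(\hat g)-D(\hat g)\le4\xi+2\int_0^1\mathbb E\big(2|Z-f^*|-|f^*-\tau_S(t)|\big)_+dt.\tag{13}$$

**Step 2: replacing $Z$ by $\hat f$.** Condition on $\hat f$ and $S=s$, and fix $\tau\in\mathbb R$. Define
$$b(z,z')=\Big(|z'-z|-\frac{|z-\tau|}{14}\Big)_+=(z'-\phi_+(z))_++(\phi_-(z)-z')_+ ,$$
where $\phi_\pm(z)=z\pm|z-\tau|/14$ are increasing. For given marginals, the comonotone coupling minimizes $\mathbb E(W'-W)_+=\int\mathbb P(W\le y<W')\,dy$, because it minimizes the integrand. It therefore minimizes $\mathbb Eb$.

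Consider the chain
$$z_0=f^*,\quad z_1=\hat f=\tilde Q(V),\quad z_2=Q_s(V),\quad z_3=Q_s(V'),\quad z_4=Z.$$
The pairs $(z_2,z_1)$ and $(z_3,z_4)$ are comonotone, with the same marginals as $(z_0,z_1)$. So $\bar b=b(z_0,z_1)+b(z_2,z_1)+b(z_3,z_4)$ satisfies $\mathbb E\bar b\le3\,\mathbb Eb(f^*,\hat f)$.

Let $\Sigma=\sum_{i=0}^3|z_{i+1}-z_i|$. By (12) and $|z_i-\tau|\le|f^*-\tau|+\Sigma$,
$$\Sigma\le\bar b+\frac{\delta_s}\lambda+\frac{3|f^*-\tau|+2\Sigma}{14}.$$
Since $|Z-f^*|\le\Sigma$, rearranging gives
$$2|Z-f^*|-|f^*-\tau|\le\frac73\bar b+\frac{7\delta_s}{3\lambda}-\frac{|f^*-\tau|}2.$$
For $a\ge0$, the density bound gives $\mathbb E(a-|f^*-\tau|/2)_+\le2\Lambda a^2$. Using the independence of $\delta_s$,
$$\mathbb E\big(2|Z-f^*|-|f^*-\tau|\big)_+\le7\,\mathbb Eb(f^*,\hat f)+\frac{98\Lambda}{\lambda^2m}.$$
Substituting into (13) proves (4).

**Step 3: part (i).** For $a>0$ and finite $r$, we have $|e|\le a+a^{1-r}|e|^r$. The integrand in (4) is thus at most $14\Lambda a^2+a^{1-r}\|e\|_r^r$. Take $a=\|e\|_r^{r/(r+1)}$. For $r=\infty$, use $|e|\le a=\|e\|_\infty$.

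**Step 4: part (ii).** Under (3), $\operatorname{Leb}\{t:|z-\tau_s(t)|\le a\}\le2a/\gamma$ for every $z$. The integral in (4) is then at most $14\|e\|_2^2/\gamma$. Also $|f^*-\tau_S(t)|\ge\gamma|t-g^*|$, so $D(\hat g)\ge\gamma\,\mathbb E(\hat g-g^*)^2$. With Theorem 2.5, this proves the gentle case.

For the two extreme profiles, we modify $\tau_s$ where $F_s^*\in\{0,1\}$.

- If $\varepsilon\equiv1$, then $F^*=M$. Take $\tau_s(t)=t$.
- If $\varepsilon\equiv0$, minimizing (8) at each $t$ shows that every $F_s^*$ is the CDF $\bar F$ with quantile function $\bar Q=\sum_sp_sQ_s$. Take $\tau_s(t)=Q_s(\bar F(t))+t-\bar Q(\bar F(t))$, so that $\sum_sp_s\tau_s(t)=t$.

In both cases, the events $\{f^*\le\tau_S(t)\}$ change only by null sets. So (9) still holds, and its last term vanishes for fair $g$. Hence $\mathcal R(\hat g)=D(\hat g)$, which is all that Steps 1 and 2 require of $\tau_s$. The modified functions satisfy (3) with $\gamma=\lambda/\Lambda$, and the preceding argument applies. ∎

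### B.3. Upper bounds on Sobolev balls

Use half of the observations to build $\hat f$. Use the other half, without labels, as calibration samples of size $m=\lfloor p_{\min}n/8\rfloor$, and take $\xi=1/n$. If a group has too few calibration points, return the constant $0$. This event has exponentially small probability, and the estimator remains fair.

Partition $[0,1]^d$ into cubes $\Gamma$ of side $h$, with $v=(nh^d)^{-1/2}\le1$. Fix a group $s$ and a cube. Let $\phi$ be the vector of monomials of degree less than $\beta$ in the rescaled coordinates of $\Gamma$. Put
$$G=h^{-d}\,\mathbb E[\phi\phi^\top\mathbf 1\{X\in\Gamma,S=s\}],\qquad u=h^{-d}\,\mathbb E[Y\phi\,\mathbf 1\{X\in\Gamma,S=s\}].$$
By Assumption 4.1, $G\succeq c\,\mathrm{Id}$ for a known $c>0$, and $\theta=G^{-1}u$ is bounded. Let $\hat G$ and $\hat u$ be the empirical versions. Set $\hat\theta=\hat G^{-1}\hat u$ if $\hat G\succeq(c/2)\mathrm{Id}$, and $\hat\theta=0$ otherwise. On $\Gamma$, let $\hat f$ be $\phi^\top\hat\theta$ clipped to $[0,1]$. Then
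$$|e|\le|e_1|+|e_2|,\qquad e_1=\phi^\top\theta-f^*,\quad e_2=\phi^\top(\hat\theta-\theta).$$

Both $\hat G-G$ and $\hat u-\hat G\theta$ are averages of independent centered terms, with second moments $O(h^{-d})$ and fourth moments $O(h^{-3d})$. Their fourth moments are therefore $O(v^4)$. By Markov's inequality, the condition on $\hat G$ fails with probability $O(v^4)$. Hence $\mathbb E|e_2(x,s)|^4\lesssim v^4$ uniformly in $(x,s)$.

The map $f^*\mapsto\phi^\top\theta$ reproduces polynomials of degree less than $\beta$. It is uniformly bounded on every $L_r(\Gamma)$, since $|\theta|\lesssim h^{-d}\int_\Gamma|f^*|$. The Bramble–Hilbert estimates (Brenner and Scott, 2008, Section 4.3) provide such a polynomial within $Ch^\beta\|f^*\|_{W^{\beta,q}(\Gamma)}$ of $f^*$ in $L_q(\Gamma)$. If $\beta q>d$, it is also within $Ch^{\beta-d/q}\|f^*\|_{W^{\beta,q}(\Gamma)}$ in $L_\infty(\Gamma)$. Therefore
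$$\|e_1\|_q\lesssim h^\beta,\qquad\text{and}\qquad\|e_1\|_\infty\lesssim h^{\beta-d/q}\ \text{ if }\beta q>d.$$

**The fast rate.** Since $q\ge2$, we have $\|e\|_2^2\lesssim h^{2\beta}+v^2$. Taking $h\asymp n^{-1/(2\beta+d)}$ gives the upper bounds in (5) whenever Theorem 3.2(ii) applies.

**The slow rate.** The integrand in (4) is at most
$$\sum_{i=1}^2\mathbb E\Big(|e_i|-\frac{|f^*-\tau_S(t)|}{28}\Big)_+ .$$
Apply Step 3 of Section B.2 to $e_1$, with $r=q$ and, if $\beta q>d$, with $r=\infty$. This bounds the first term by a multiple of $h^{2\beta^*}$.

For the second term, at fixed $(x,s)$ we have $\mathbb E(|e_2|-y)_+\lesssim\min\{v,v^4/y^3\}$. Integrating against the bounded density of $f^*$ gives $O(v^2)$.

Take $h\asymp n^{-1/(2\beta^*+d)}$. By (1), $\mathbb E(\hat g-g^*)^2\le\mathbb E|\hat g-g^*|\le2\sqrt{\Lambda\mathcal R(\hat g)}$. Hence both upper bounds in (6) hold on $\mathcal P^+$, for every profile. ∎

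## C. Proofs of the lower bounds

We use Assouad's method (Tsybakov, 2009, Chapter 2). Consider regression functions $f_\sigma$ indexed by bit strings $\sigma$, with Bernoulli labels and a common law of $(X,S)$. Suppose that changing one bit changes $f_\sigma$ by $O(a)$ on a set of volume $O(h^d)$, where it stays away from $0$ and $1$. The Kullback–Leibler divergence between the two $n$-samples is then $O(na^2h^d)$.

In each construction below, $na^2h^d=c_1^2$ for a small constant $c_1$, so this divergence is at most $1$. Pinsker's inequality then gives:

$$\text{every randomized test of a bit errs with probability at least }1/8,\text{ on average over }\sigma.\tag{14}$$

### C.1. The fast rate

Let $X$ be uniform and independent of $S$. Set $h=n^{-1/(2\beta+d)}$ and $a=c_1h^\beta$. In every group, take
$$f_\sigma(x)=x_1+a\sum_j(2\sigma_j-1)\varphi_j(x).$$
Here the $\varphi_j$ are $\asymp h^{-d}$ copies of a smooth nonnegative bump, dilated to width $h$, with disjoint supports in $[1/4,3/4]^d$.

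For small $c_1$, the map $x_1\mapsto f_\sigma(x)$ is a bijection of $[0,1]$ with derivative in $[1/\Lambda,1/\lambda]$. So these distributions belong to $\mathcal P$. The groups are identical, hence $g^*=f_\sigma$ and $\mathcal R(\tilde g)\ge\mathbb E(\tilde g-g^*)^2$. Apply (14) to the sign of $\tilde g(x,s)-x_1$ and integrate over $x$. This gives $\mathfrak r_n,\mathfrak d_n\gtrsim a^2$, the lower bounds in (5), for every profile.

### C.2. A jump forces the slow rate

**Proposition C.1.** *Fix score laws satisfying Assumption 2.1 for which $g^*$ jumps. The lower bounds in (6) hold over the distributions that satisfy Assumption 4.1 and have exactly these score laws.*

*Proof.* There are a group $s$ and an interval $(t_1,t_2)$ on which $\tau_s$ equals a constant $\tau$ interior to $I_s=[z_-,z_+]$. Let $q_s$ be the density of the score law of this group. In every other group, take $f^*$ affine in $x_2$, and choose a design density depending on $x_2$ that produces the prescribed law.

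We construct the functions $f_\sigma$ for group $s$, with $n$ large. They all have the same law, so the jump does not move with $\sigma$.

**Step 1: prescribing the law.** Choose $c_0>0$ such that $I'=[\tau-2c_0d^d,\tau+2c_0d^d]$ is interior to $I_s$. Put $\rho(x)=x_1+\dots+x_d$. Let $\chi$ be smooth with values in $[0,1]$, equal to $0$ on $[0,1/8]$ and to $1$ on $[1/4,1/2]$.

Given a smooth $\psi:[0,d]\to I'$ with $\psi'(\rho)\ge c_0\rho^{d-1}$, define for $x_1\le1/2$
$$f(x)=(1-\chi(x_1))\,\psi(\rho(x))+\chi(x_1)\,(z_-+|I_s|x_2).$$
For $x_1\ge1/2$, use the mirror image under $x_1\mapsto1-x_1$ of the same construction, with a second such function $\tilde\psi$. The result is smooth and takes values in $I_s$.

Let $w$ be the density of the image under $f$ of Lebesgue measure on the side slabs $\{x_1<1/4\}\cup\{x_1>3/4\}$. It is bounded by a constant $C_0$. Indeed, $\rho$ has density at most $\rho^{d-1}$, so the region $x_1\le1/8$ contributes at most $1/c_0$. On $1/8\le x_1\le1/4$, we have $\partial_2f\ge\min\{c_08^{1-d},|I_s|\}$. The other side is handled in the same way.

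Give $X$ the density $\vartheta=\lambda/(2C_0)$ on the side slabs, and the density
$$2|I_s|\,(q_s-\vartheta w)(z_-+|I_s|x_2)$$
on the middle slab. Then $f(X)$ has density exactly $q_s$, and the design density lies between positive constants. This design depends on $f$ only through $w$. Rearranging $f$ within the side slabs therefore changes neither the design nor the score law.

Set $h=n^{-1/(2\beta^*+d)}$ and $a=c_1h^{\beta^*}$. We now build rearrangements $f_\sigma$ with bounded Sobolev norms, to which (14) applies. They come with disjoint sets $E_j$ in the side slabs such that
$$\sum_j\operatorname{Leb}(E_j)\gtrsim a,\qquad|f_\sigma-\tau|\gtrsim a\ \text{ on }E_j.\tag{15}$$
Moreover, the sign of $f_\sigma-\tau$ on $E_j$ depends only on $\sigma_j$ and changes with it.

**Step 2: the case $\beta^*\ge d$.** Here $\beta^*=\beta-d/q$, and one bit suffices. Let $\varphi$ be smooth with values in $[0,1]$, equal to $1$ on $[0,1/2]$ and to $0$ on $[1,\infty)$. Put
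$$\psi_0(\rho)=\tau-2a+c_0\rho^d,\qquad\psi_1(\rho)=\psi_0(\rho)+3a\varphi(\rho/h).$$
The derivative of the bump vanishes for $\rho\le h/2$ and is $O(c_1h^{d-1})$ elsewhere. Since $d\ge2$, both functions meet the conditions of Step 1 when $c_1$ is small.

Use $(\psi,\tilde\psi)=(\psi_0,\psi_1)$ for $f_0$, and $(\psi_1,\psi_0)$ for $f_1$. These functions are mirror images of each other. They differ by $O(a)$ on a set of volume $O(h^d)$. Their Sobolev norms are $O(1+ah^{-\beta+d/q})=O(1)$.

For small $c_1$, the simplex $E_1=\{\rho\le(a/c_0)^{1/d}\}$ lies in $\{\rho\le h/2\}$. Its volume is $a/(c_0d!)$. On it, $f_0\le\tau-a$ and $f_1\ge\tau+a$. This gives (15).

**Step 3: the case $\beta^*<d$.** Here $\beta^*=\beta q/(q+1)$. Put $r=a^{1/d}$ and $k=r/h$, so that $k\to\infty$. Take
$$\psi(\rho)=\tilde\psi(\rho)=\tau+c_0(\rho^d-d^da).$$
Identify the ball of center $(r,\dots,r)$ and radius $r$ with the unit ball, using rescaled orthogonal coordinates $y$ whose first axis has direction $(1,\dots,1)$. On this ball,
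$$f=\tau+a\,\omega(y_1),\qquad\omega(y_1)=c_0\big((d+\sqrt d\,y_1)^d-d^d\big).$$
The function $\omega$ is strictly increasing on $[-1,1]$, and $\omega(0)=0$.

A *twist* about a point $z$ rotates $y-z$ in a fixed two-dimensional plane, through an angle depending only on $|y-z|$. It preserves Lebesgue measure, because it rotates each sphere centered at $z$.

Let $\Psi$ be the twist about $0$ in the $(y_1,y_2)$-plane with angle $\pi\chi_1(|y|)\Theta(k|y|)$. Here $\chi_1$ is smooth, supported in $(1/8,7/8)$, and equal to $1$ on $[1/4,3/4]$. The function $\Theta$ is smooth and $4$-periodic, equal to $0$ on $[0,1]$ and to $1$ on $[2,3]$.

Choose $\asymp k^d$ points $z_j$ with $k|z_j|\in3/2+4\mathbb N$, whose balls of radius $3/k$ are disjoint and lie in $\{y_1\ge1/4,\ |y|\le3/4\}$. Such points are obtained by moving the points of a grid of spacing $20/k$ radially by at most $2/k$.

Let $\Phi_j$ be a twist about $z_j$ in a plane containing the direction $u_j=z_j/|z_j|$. Its angle is a fixed smooth function of $k|y-z_j|$, equal to $\pi$ on $[0,2]$ and to $0$ on $[3,\infty)$. Let $\Phi_\sigma$ be the composition of the $\Phi_j$ with $\sigma_j=1$. Define
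$$f_\sigma=\tau+a\,\omega\big((\Psi\circ\Phi_\sigma(y))_1\big)$$
inside the ball, and $f_\sigma=f$ outside. These are smooth rearrangements of $f$. Changing one bit changes $f_\sigma$ by $O(a)$ on a set of $x$-volume $O(h^d)$.

For $i\ge1$, the derivatives of order $i$ of $\Psi$ are $O(k^i)$, and those of $\Phi_\sigma$ are $O(k^{i-1})$. By the chain rule, the $x$-derivatives of order $i$ of $f_\sigma$ are $O(ah^{-i})$ on the ball. The ball has volume $O(a)$, so
$$\|f_\sigma\|_{W^{\beta,q}}\lesssim1+a^{1+1/q}h^{-\beta}\lesssim1.$$

In the $y$-coordinates, let $E_j$ be the ball of center $z_j-u_j/k$ and radius $1/(2k)$. On $E_j$, the map $\Psi$ is the identity. The twist $\Phi_j$ sends $E_j$ to the ball of the same radius centered at $z_j+u_j/k$, where $\Psi$ is the rotation by $\pi$. Consequently, on $E_j$,
$$f_\sigma\ge\tau+a\,\omega(1/4)\ \text{ if }\sigma_j=0,\qquad f_\sigma\le\tau+a\,\omega(-1/4)\ \text{ if }\sigma_j=1.$$
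The total $x$-volume of the $E_j$ is of order $k^dh^d=a$. This gives (15).

**Step 4: conclusion.** Let $\tilde g$ be any estimator. For $x\in E_j$ and $t\in(t_1,t_2)$, the indicator $\mathbf 1\{g^*(x,s)\le t\}=\mathbf 1\{f_\sigma(x)\le\tau\}$ encodes $\sigma_j$. By (14), it differs from $\mathbf 1\{\tilde g(x,s)\le t\}$ with average probability at least $1/8$. Integrating over $x$ and $t$, and using (1) and (15),
$$\max_\sigma\mathcal R(\tilde g)\ge\max_\sigma D(\tilde g)\gtrsim a^2.$$

The rule $g^*(\cdot,s)$ takes no value in $(t_1,t_2)$. So a disagreement at the midpoint forces $|\tilde g-g^*|\ge(t_2-t_1)/2$. Hence $\max_\sigma\mathbb E(\tilde g-g^*)^2\gtrsim a$. Since $a\asymp n^{-\beta^*/(2\beta^*+d)}$, the proof is complete. ∎

### C.3. Proofs of Theorem 4.2 and Corollary 4.3

*Proof of Theorem 4.2.* The upper bounds are proved in Section B.3, and the lower bounds of (i) in Section C.1. For a steep profile, Theorem 2.5 provides overlapping score laws with a jump. Proposition C.1 then gives the lower bounds of (ii) on $\mathcal P$, and therefore on $\mathcal P^+$. ∎

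*Proof of Corollary 4.3.* Sections B.3 and C.1 cover $\varepsilon\equiv0$ and $\varepsilon\equiv1$.

Steepness persists when $\lambda$ decreases and $\Lambda$ increases. Suppose that $\varepsilon$ is not steep for any pair $(\lambda,\Lambda)=(1/k,k)$ with $k\ge2$. As $k\to\infty$, we have $\kappa^*\to0$, and every $t$ with $\varepsilon(t)<1$ eventually belongs to $\Omega$. So $\varepsilon$ has derivative zero at each such $t$. The set $\{\varepsilon<1\}$ is therefore open, and $\varepsilon$ is constant on each of its components. By lower semicontinuity, no component has an endpoint in $(0,1)$. Hence $\varepsilon$ is constant. Every nonconstant profile is thus eventually steep, and Theorem 4.2(ii) applies.

It remains to treat a constant $\varepsilon\in(0,1)$. Take $\Lambda\ge3$. Give one group $s$ the uniform score law on $[0,1/3]$, and all others the uniform law on $[2/3,1]$.

The derivative (10) is nonincreasing in $t$, so the smallest pointwise minimizer $v(t)\in[0,1-\varepsilon]$ is nondecreasing. The pair $(v,v+\varepsilon)$ is therefore admissible and optimal. By Lemma A.2, $F_s^*=\operatorname{med}(v,M_s,v+\varepsilon)$ almost everywhere. For $t$ slightly above $\varepsilon/3$,
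$$A(t,0)=(1-p_s)(2/3-t)>p_s(t-\varepsilon/3)=B(t,\varepsilon).$$
On this interval, $v=0$ and $F_s^*=\varepsilon$. So $g^*$ jumps. Proposition C.1 and Section B.3 give (6) on $\mathcal P^+$. ∎
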